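\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the $\varphi$-Multiplicity Theorem\\ for Peer-to-Peer File Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Peer-to-Peer (P2P) system, no peer can complete a file before the source has uploaded the data that nobody else has. The $\varphi$-Multiplicity Theorem of Zhang, Wang, Xing and Lu determines how many peers can finish at exactly that moment. It concerns the fully connected, upload-constrained fluid model without coding, in which the peers' initial data, apart from data common to all, are disjoint and proportional to upload bandwidth. We give a short, self-contained proof. One counting argument and one greedy allocation replace the original nine-case analysis. The allocation first decides who pays for each copy of a bit, and only afterwards decides where the copy goes. The same argument gives the minimum last finish time in this model for both equal and differentiated service.
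\end{abstract}

\section{Introduction}

P2P file sharing lets the peers that download a file take part in uploading it. A basic question is how soon a preferred set of peers can finish when the other peers are willing to help.

For peers that start with no data, the answer in the fluid model is well known. Li et al.\ \cite{LCZ} introduce Mutualcast, in which each block is redistributed by a requesting peer, by a non-requesting peer or by the source. Mundinger et al.\ \cite{MWW} find the minimum time to serve all peers, and also treat users who exchange disjoint files. Kumar and Ross \cite{KR} find the minimum time to serve the first of two classes. Mehyar et al.\ \cite{MGLEH} determine how many peers can finish while the source uploads the file once, a result called the \emph{Multiplicity Theorem}. Karag\"oz et al.\ \cite{KYHE} characterize the capacity region for layered streams with nested sets of receivers.

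Zhang et al.\ \cite{ZWXL} allow the peers to start with disjoint data in proportion to their bandwidth, and obtain the \emph{$\varphi$-Multiplicity Theorem}. Theirs is the only proof we know of. It distinguishes nine cases, using the initial data ratio, the size of the preferred set and two auxiliary finish times. It solves balance equations for three allocation patterns, and adds a monotonicity theorem proved by calculation. Equal service has a case analysis of its own.

This paper proves the same theorem, and the accompanying formulas for the finish time, from one feasibility criterion. Its inequality says that the total upload budget must cover the data that the preferred peers lack, plus the data needed to keep the other peers busy. We prove necessity for every schedule and sufficiency by a single greedy allocation, without solving any balance equations or using any earlier result.

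The theorem and the finish time expressions are due to \cite{ZWXL}, and three ingredients of the proof also have precedents. Giving a helper as much data as it can forward to all receivers is the Mutualcast route \cite{LCZ}, which is also used in \cite{ZWXL}. Treating all helpers as one node in the lower bound appears in \cite{KYHE}. Lemma~\ref{lem} is a variant of the classical construction of a tree with prescribed degrees, which is applied to P2P networks in \cite[Lemma 1]{KYHE}. Our contribution is the allocation that combines these ideas in the presence of initial data.

Section 2 fixes the model. Section 3 contains the proof, Section 4 gives two examples, and Section 5 concludes. The appendix recovers two side statements of \cite{ZWXL} that our proof does not need.

\section{Preliminary}

\subsection{Assumptions and Metrics}

A source with upload bandwidth $C_0>0$ holds a file of size $F>0$. There are $N\ge2$ peers, in any fixed order, with upload bandwidths $c_1,\dots,c_N>0$ of sum $U$. We use the model of \cite{ZWXL}.

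\begin{itemize}
\item The file is infinitely divisible, so we regard it as an interval and call its points \emph{bits}. A node can send uncoded copies of the bits it has, and can forward a stream as it arrives.
\item Any node can send to any number of other nodes at once. Only its total upload rate is limited.
\end{itemize}

The first $L$ peers are the \emph{receivers} and the others are the \emph{helpers}. \emph{Equal service} means $L=N$, and \emph{differentiated service} means $L<N$. A time $T$ is \emph{feasible} if some schedule gives every receiver the whole file by time $T$. The \emph{minimum last finish time} $T_L$ is the least feasible $T$. For a given $T$, the \emph{budget} of the source is $C_0T$ and that of peer $i$ is $c_iT$.

We write $C_L$ and $C_H$ for the total bandwidth of the receivers and of the helpers, and $z^+=\max\{z,0\}$.

\subsection{Results in Previous Work}

Suppose that the peers start with no data. The Multiplicity Theorem \cite{MGLEH} says that the first $L\ge2$ peers can finish by time $F/C_0$ if and only if
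\[
C_0\le \frac{C_L}{L-1}+\frac{C_H}{L}.
\]
This will reappear as the case $\varphi=0$ of (\ref{eq:mult}) below.

\section{Equal service and differentiated service with initial data}

\subsection{Data Distribution}

Under the \emph{UP condition} of \cite{ZWXL}, the peers start with disjoint parts of the file, and the part of peer $i$ has size $a_i=c_it_a$ for a common $t_a\ge0$. The \emph{UCP condition} also allows data that every peer already has. Such data never needs to be sent. As in \cite{ZWXL}, we delete it, so that the UP condition holds. All symbols, including $F>0$ and $\varphi$, refer to the file that remains.

The \emph{initial data ratio} is $\varphi=Ut_a/F$. Data that only the source has is \emph{fresh}. Its amount is $F_0=(1-\varphi)F$, and the \emph{bottleneck time} is $t_0=F_0/C_0$. The receivers start with a total of $F_L=C_Lt_a$ and the helpers with $F_H=C_Ht_a$, so
\begin{equation}\label{eq:F}
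F=F_0+F_L+F_H=C_0t_0+Ut_a .
\end{equation}
Each fresh bit must leave the source, so every feasible $T$ is at least $t_0$.

\subsection{Minimum Last Finish Time}

Put
\[
D=LF-F_L,\qquad R=C_H\,(T/L-t_a)^+ .
\]
Here $D$ is the total amount that the receivers lack. Helper $j$ can afford to send an amount $c_jT/L$ to all $L$ receivers, and $R$ is the total by which the helpers' initial data falls short of this. We show that, for $L\ge2$, a time $T$ is feasible if and only if
\begin{equation}\label{eq:crit}
T\ge t_0\qquad\text{and}\qquad D+R\le (C_0+U)T .
\end{equation}

\noindent\textbf{1) Necessity}

Take any schedule that finishes by $T$, and discard every transmission of a bit to a node that already has it. Let $u$ be the amount that helpers send to receivers, and let $y$ be the amount that the source and the receivers send to helpers. Counting the uploads of the source and the receivers gives
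\[
D-u+y\le (C_0+C_L)T .
\]
The helpers together see at most $F_H+y$ of the file, so $u\le L(F_H+y)$. Also $u\le C_HT$. Hence $u-y\le C_HT$ and
\[
u-y\le (1-1/L)\,u+F_H\le C_HT-C_H(T/L-t_a).
\]
These two bounds say that $u-y\le C_HT-R$, and (\ref{eq:crit}) follows.

\medskip
\noindent\textbf{2) Sufficiency}

A bit that $d$ receivers lack must be delivered $d$ times, where $d$ is $L$ or $L-1$. Give this bit $d$ \emph{slots}, numbered $1,\dots,d$. A slot stands for one delivery whose destination is still open. The slots have total volume $D$, and a node that takes slots pays their volume out of its budget. A \emph{holder} of a bit is a node that starts with it, or a helper to which the source sends it.

\begin{lemma}\label{lem}
Suppose that slot $1$ of a bit is taken by a holder, and each of its other slots by a holder or a receiver. Then the bit can be delivered to all receivers that lack it, with each node sending one copy for each slot it took.
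\end{lemma}

\begin{proof}
List the $d$ receivers that lack the bit, beginning with those that took a slot of it, in the order of their earliest slots. Send the copy in slot $k$ to the $k$th receiver on the list. Since slot $1$ went to a holder, a listed receiver whose earliest slot is $k$ is among the first $k-1$ on the list. It therefore gets the bit through an earlier slot.
\end{proof}

Now assume (\ref{eq:crit}), and allocate the budgets in four steps.

\begin{enumerate}
\item The source sends disjoint fresh data to the helpers, as long as fresh data lasts, raising each helper $j$ that has less than $c_jT/L$ to that amount. The data that a peer now holds is its \emph{block}.
\item Each peer takes slots of its own block, lowest numbers first, until these slots or its budget run out.
\item The source takes all remaining slots numbered $1$.
\item The source and the receivers take all other slots, in any way that their budgets allow.
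\end{enumerate}

We check that Steps 3 and 4 can be paid for. A helper that is sent data in Step 1 takes all slots of its block. So by the end of Step 3 the source has paid once for each fresh bit, and once for an amount $(a_i-c_iT)^+$ of the initial data of each peer $i$. Its total is
\[
F_0+U(t_a-T)^+=\max\{F_0,\;F-UT\}\le C_0T,
\]
because $T\ge t_0$ and $F\le D\le(C_0+U)T$.

For Step 4, suppose first that $R>F_0$. Then $T>Lt_a$, the blocks cover the file, and the block of each peer $i$ has size at most $c_iT/L$. So Step 2 has already taken every slot. If instead $R\le F_0$, then Step 1 costs exactly $R$. The block of each helper $j$ has slots of volume at least $c_jT$, so the helpers spend their whole budgets in Step 2. By (\ref{eq:crit}) the total budget covers the total cost $D+R$. Hence the unspent budget, all of which lies with the source and the receivers, covers the remaining slots.

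Lemma~\ref{lem} now gives every bit an acyclic route. If the nodes always take subintervals, the four steps cut the file into finitely many pieces, each with a single route. Stream all pieces at once during $[0,T]$, sending a piece of size $s$ at rate $s/T$ on every link of its route. Each node uploads at a constant rate, equal to the amount it paid divided by $T$, and this is within its bandwidth. Thus $T$ is feasible.

\medskip
\noindent\textbf{3) A single receiver}

For $L=1$, we need $T\ge t_0$ and $F-a_1\le(C_0+U-c_1)T$, since peer 1 must get what it lacks from the other nodes. These conditions suffice. Each helper $j$ sends it an amount $c_j\min\{t_a,T\}$ of its initial data. The source sends the rest, which is $\max\{F_0,\;F-a_1-(U-c_1)T\}\le C_0T$.

\medskip
The second condition in (\ref{eq:crit}) is a pair of linear inequalities, obtained by replacing $R$ with $0$ and with $C_HT/L-F_H$. Solving them for $T$, we have proved the following.

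\begin{theorem}\label{thm:time}
In the model of Section 2.1, under the UCP condition with common data deleted,
\begin{align}
T_1&=\max\left\{t_0,\ \frac{F-a_1}{C_0+U-c_1}\right\},\label{eq:T1}\\
T_L&=\max\left\{t_0,\ \frac{LF-F_L}{C_0+U},\ \frac{(L-\varphi)F}{C_0+U-C_H/L}\right\}\qquad(2\le L\le N).\label{eq:TL}
\end{align}
In particular, equal service takes time $T_N=\max\{t_0,\ (N-\varphi)F/(C_0+U)\}$.
\end{theorem}

The four fractions are, in order, expressions (18), (24), (31) and (16) of \cite{ZWXL}.

\subsection{Multiplicity}

The \emph{$\varphi$-multiplicity} $M$ is the largest $L\in\{0,\dots,N\}$ such that the first $L$ peers can finish by time $t_0$. Zhang et al.\ describe it by two tests, their inequalities (32) and (34):
\begin{gather}
U-\frac{(L-1)F_L+LF_H}{t_0}\ge (L-1)C_0,\label{eq:A}\\
C_0\le(1-\varphi)\left(\frac{C_L}{L-1}+\frac{C_H}{L}\right).\label{eq:B}
\end{gather}
By convention, (\ref{eq:B}) holds for $L=1$.

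\begin{theorem}[$\varphi$-Multiplicity Theorem \cite{ZWXL}]\label{thm:mult}
In the model of Section 2.1, under the UCP condition with common data deleted:
\begin{itemize}
\item If $t_0<t_a$, then $M=0$.
\item If $t_0=t_a$, then $M=1$.
\item If $t_0>t_a$, let $L'$ be the largest integer in $[1,N-1]$ with $L't_a<t_0$. If (\ref{eq:A}) holds for $L=L'+1$, then $M=L'+1$. Otherwise $M$ is the largest $L\le L'$ that satisfies (\ref{eq:B}).
\end{itemize}
\end{theorem}

\begin{proof}
We have $F-a_1=C_0t_0+(U-c_1)t_a$ and $U>c_1$. So by (\ref{eq:T1}), the time $t_0$ is feasible for $L=1$ exactly when $t_0\ge t_a$. For $L\ge2$, put $T=t_0$ in (\ref{eq:crit}) and subtract $F_0=C_0t_0$ from both sides. By (\ref{eq:F}), $t_0$ is feasible exactly when
\begin{equation}\label{eq:mult}
(L-1)F+C_H\max\{t_a,\ t_0/L\}\le Ut_0 .
\end{equation}
This inequality forces $t_0>0$, hence $F>Ut_a$, and hence $(L-1)t_a<t_0$. That proves the first two statements, and shows that $M\le L'+1$ in the third.

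For $L=L'+1$, either $t_0\le Lt_a$, or $L=N$ and there are no helpers. In both cases the second term of (\ref{eq:mult}) is $F_H$, and dividing by $t_0$ turns (\ref{eq:mult}) into (\ref{eq:A}). For $2\le L\le L'$, the second term is $C_Ht_0/L$. Dividing by $(L-1)t_0$ and using $F/t_0=C_0/(1-\varphi)$ turns (\ref{eq:mult}) into (\ref{eq:B}).
\end{proof}

The order of the peers was arbitrary. So no peer at all can finish by $t_0$ when $t_0<t_a$, and when $t_0=t_a$ any one peer can, but no two can together.

\section{Numerical results}

To see the allocation at work, take $N=3$, $L=2$, all bandwidths equal to $1$, and $a_1=a_2=a_3=F_0=2$. Theorem~\ref{thm:time} gives $T_2=3$, so every budget is $3$ and Step 1 sends nothing. In Step 2, each receiver spends $2$ on its own block, and the helper takes $3$ of its $4$ units of slots. In Step 3 the source spends $2$. Three units of second slots remain, and the source and the two receivers take one each. Suppose that peer 1 takes the unit from the helper's block. Lemma~\ref{lem} then directs the helper's copy of that unit to peer 1, which forwards it to peer 2.

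For a larger example, take the 18 peers of \cite{ZWXL}, with bandwidths $10,10,9,9,\dots,2,2$ and $F=1000$, and choose $C_0=12$. For $\varphi=0.4$, the right side of (\ref{eq:mult}) is $5400$. The left side is $4620$ for $L=5$ and $5450$ for $L=6$, so $M=5$. Other values are found in the same way:
\[
\begin{array}{c|ccccc}
\varphi&0&0.4&0.7&0.9&1\\\hline
M&9&5&3&1&0
\end{array}
\]

\section{Conclusions}

We have proved the $\varphi$-Multiplicity Theorem and the minimum last finish time under the UCP condition. Two observations make the proof short.

\begin{itemize}
\item Once the first copy of a bit is paid for, the budgets of the source and the receivers are interchangeable. There is thus no need to work out in advance which nodes assist which.
\item The two tests in the theorem are the two branches of the maximum in (\ref{eq:mult}). They differ only in whether the helpers start with enough data to stay busy.
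\end{itemize}

\section*{Appendix}

Here we recover two further statements of \cite{ZWXL}.

\emph{Monotonicity.} Theorem 1 of \cite{ZWXL} says that if (\ref{eq:B}) holds for some $L\le L'$, or (\ref{eq:A}) holds for $L=L'+1$, then (\ref{eq:B}) holds for every smaller $L\ge1$. By the proof of Theorem~\ref{thm:mult}, each test is equivalent in its range to the feasibility of $t_0$. The statement follows because a schedule that serves the first $L$ peers also serves any subset of them.

\emph{Choice of formula.} For $L>M$, Zhang et al.\ use the first fraction in (\ref{eq:TL}) if $T_0\le Lt_a$ and the second otherwise, where
\[
T_0=\max\left\{t_0,\ \frac{LF_0}{C_0+C_L/L}\right\}.
\]
This rule applies to $L\ge2$; a single receiver is governed by (\ref{eq:T1}), as in their equation (18). At $T=Lt_a$, criterion (\ref{eq:crit}) reads $t_0\le Lt_a$ and $LF_0\le(LC_0+C_L)t_a$. Thus $T_0\le Lt_a$ if and only if $T_L\le Lt_a$. Since $L>M$, we have $T_L>t_0$, so $D+R=(C_0+U)T$ at $T=T_L$. If $T_L\le Lt_a$, then $R=0$, which gives the first fraction. Otherwise $R=C_HT_L/L-F_H$, which gives the second.

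\end{document}
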